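# Solution of linear programs by better responses in any order, under a large penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallio and Ruszczyński represented a linear program as a game with one player for each primal, dual and slack variable. They solved it by synchronous steps with a centrally computed stepsize. It is shown that this coordination is unnecessary once the penalty parameter exceeds a threshold determined by the constraint matrix and by a bound on over-relaxation. The players may then move in any order. Each must see the current variables of its own side, but the two sides may exchange their variables with unbounded delays. If the program is solvable, every play has finite length, and every fair play converges to an optimal pair. The asymptotic rate per round is linear, with a ratio independent of the right-hand side and the costs. For integer matrices the logarithm of the threshold is polynomial in the size of the matrix. A threshold exponential in the number of variables is necessary for some matrices with two rows and small entries. For best responses in uniformly random order, without delays, a small explicit penalty suffices.

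**Keywords:** Linear Programming, Augmented Lagrangians, Nash Equilibrium, Better-Response Dynamics, Asynchronous Computation.

## 1. Introduction

Our aim is to find out whether processors that nobody coordinates can solve the linear program

$$\min\{c^Tx:\ Ax=b,\ x\ge 0\} \tag{1.1}$$

and its dual

$$\max\{b^T\pi:\ A^T\pi+v=c,\ v\ge 0\}. \tag{1.2}$$

Here $A$ is a real $m\times n$ matrix whose columns $A_j$ and rows $A^i$ are nonzero.

Primal-dual methods rely on a balance between primal and dual updates. The first-order methods now used for large programs keep it by synchronization [1, 13]. Coordinate and asynchronous variants keep it by random activation with prescribed probabilities [7, 18], or by a bounded activation window together with a global stepsize [6]. Even a fixed cyclic order can fail for the augmented Lagrangian [5], unless the multiplier step is small [11]. If the order is free, no fixed multiplier step is small enough, because it may be repeated any number of times.

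Minimization of a single function is more forgiving (see [2, 14]), and a linear program can be put in that form. Mangasarian's quadratic perturbation [15] is exact beyond a threshold that depends on $b$ and $c$. Least squares for the primal-dual system puts $b$ and $c$ into the matrix, through the equation $c^Tx=b^T\pi$.

Kallio and Ruszczyński [12] proposed a different formulation. In their game the primal players minimize the augmented Lagrangian of (1.1), and the dual players maximize that of (1.2). Every player has a unique best response, computable from one row or column. The method of [12] does not let the players use these responses freely, however. All of them move at once, with a common stepsize obtained from global sums. Its linear rate is proved for unique, strictly complementary solutions.

We ask what happens if the players are left to themselves. The game is in general not monotone, and it has no exact potential in the sense of [17]. For a large penalty parameter $\rho$ it is close to a potential game, but closeness leads only to approximate equilibria [3]. Here the limiting potential is constant on all feasible pairs, so it says nothing about optimality.

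Our main result is Theorem 3. Fix a bound $\gamma<2$ on over-relaxation. There is a number $C=C(A,\gamma)$ such that, for $\rho\ge 2C$ and every solvable program with matrix $A$, every sequence of better responses has length at most $3C$ times the initial distance from the optimal set. If no player is neglected forever, the limit is optimal. The order and the relative frequencies of the moves are unrestricted, and degeneracy is allowed. Information must be current within each side, but may be delayed between the sides. To our knowledge, no convergence theorem of this kind was known for the game.

The game and the rules of play are described in sections 2 and 3. Section 4 contains the main estimate, a bound on the length of the path of one side that is uniform in the costs. Sections 5 and 6 establish convergence and the asymptotic rate. In section 7 we show that an arbitrary order can require an exponentially large penalty, while a uniformly random order does not.

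## 2. The game

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $\Omega$ be the set of triples $w=(x,\pi,v)$ with $x\ge0$ and $v\ge0$, and put

$$y=b-Ax,\qquad z=c-A^T\pi-v .$$

For $\rho>0$ the two augmented Lagrangians are

$$\Lambda_P=c^Tx+\pi^Ty+\tfrac12\rho\|y\|^2,\qquad \Lambda_D=b^T\pi+x^Tz-\tfrac12\rho\|z\|^2 .$$

Each of the $2n+m$ coordinates of $w$ belongs to one player. The owners of the $x_j$ form the *primal team* and minimize $\Lambda_P$. The owners of the $\pi_i$ and $v_j$ form the *dual team* and maximize $\Lambda_D$. Define

$$E(w)=x^Tv+\rho\|y\|^2+\rho\|z\|^2 .$$

The set $\Omega^*=\{w\in\Omega: E(w)=0\}$ consists of the optimal pairs of (1.1)-(1.2). We denote by $\operatorname{dist}(w)$ the $\ell_1$-distance from $w$ to $\Omega^*$.

**Theorem 1** (Kallio and Ruszczyński [12]). *For every $\rho>0$ the set of Nash equilibria of the game is $\Omega^*$.*

The players' gradients, divided by $\rho$, form the vector

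$$F(w)=\rho^{-1}\left(\nabla_x\Lambda_P,\,-\nabla_\pi\Lambda_D,\,-\nabla_v\Lambda_D\right)=\rho^{-1}(z+v,\,-y,\,x)-(A^Ty,\,Az,\,z).$$

For $\hat w\in\Omega^*$ we have $y=-A(x-\hat x)$, $z+v=\hat v-A^T(\pi-\hat\pi)$ and $\hat x^T\hat v=0$. Substitution gives the relation on which the analysis in [12] rests:

$$\rho\,\langle F(w),w-\hat w\rangle=E(w). \tag{2.1}$$

Both teams have objectives of the same form,

$$\varphi(u,d)=g^Tu+\tfrac12\|Mu-d\|^2,\qquad u\in U, \tag{2.2}$$

where $U$ requires certain coordinates to be nonnegative. Up to terms that the team does not control, (2.2) equals $\Lambda_P/\rho$ for

$$u=x,\quad M=A,\quad g=c/\rho,\quad d=b+\pi/\rho, \tag{2.3}$$

and it equals $-\Lambda_D/\rho$ for

$$u=(\pi,v),\quad M=[A^T\ \ I],\quad g=(-b/\rho,\,0),\quad d=c-x/\rho. \tag{2.4}$$

Thus each team feels the other only through its *target* $d$, and with the weight $1/\rho$.

## 3. The method

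Fix $\gamma\in[1,2)$. A diagonal matrix $T\ge0$ is called *admissible* for $M$ if $\|MTM^T\|\le\gamma$. A *play* is any sequence $\{w^k\}$ generated as follows.

**Initialization.** Take any $w^0\in\Omega$. Repeat the next four steps for $k=0,1,\dots$

**Communication.** The primal team holds a copy $\bar\pi^k$ of $\pi$, and the dual team holds a copy $\bar x^k$ of $x$. Each entry of a copy is the value that the variable had at some iteration between $0$ and $k$, called its time stamp. Different entries may have different stamps. Stamps never decrease.

**Activation.** Every player picks its own stepsize $\tau\ge0$, where $\tau=0$ means that it is idle. For each team, the matrix $T_k=\operatorname{diag}(\tau_j/\|M_j\|^2)$ must be admissible.

**Primal Moves.** Each primal player sets

$$x_j^{k+1}=\Big[x_j^k-\frac{\tau}{\rho\|A_j\|^2}\big(c_j-A_j^T(\bar\pi^k+\rho y^k)\big)\Big]_+ .$$

**Dual Moves.** The dual players set

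$$\pi_i^{k+1}=\pi_i^k+\frac{\tau}{\rho\|A^i\|^2}\big(b_i-A^i(\bar x^k-\rho z^k)\big),\qquad v_j^{k+1}=\Big[v_j^k-\frac{\tau}{\rho}\big(\bar x_j^k-\rho z_j^k\big)\Big]_+ .$$

In the notation (2.2), each team performs

$$u^{k+1}=\big[u^k-T_k\nabla_u\varphi(u^k,d^k)\big]_+ , \tag{3.1}$$

where $[\cdot]_+$ is the projection onto $U$ and $d^k$ is computed from the copy.

If only one player of a team is active, admissibility means $\tau\le\gamma$. The value $\tau=1$ gives the best response. Every strictly improving unilateral move corresponds to some $\tau<2$, so only moves that overshoot almost to the point of no gain are excluded. Players whose columns $M_j$ have disjoint supports may move together under the same condition $\tau\le\gamma$. If $A$ has at most $N$ nonzeros in each row and column, then any set of players may move together with stepsizes up to $\gamma/(N+1)$, by the Cauchy-Schwarz inequality (cf. [12, Lemma A]).

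A play is *fair* if all time stamps tend to infinity and, for some $\underline\tau>0$, every player uses a stepsize at least $\underline\tau$ infinitely often. A play is *without delays* if $\bar x^k=x^k$ and $\bar\pi^k=\pi^k$ for all $k$.

We shall also need *perturbed* plays. In these, an arbitrary vector $\varepsilon^k$ is added to the state after the moves of iteration $k$, subject only to keeping the state in $\Omega$. The *length* of a play is the sum of the $\ell_1$-norms of its moves, with the perturbations not counted.

## 4. The path of one team

In this section $M$ is any matrix with $\nu$ nonzero columns, and $M_S$ is the submatrix with columns in $S$. For admissible $T_0,\dots,T_{K-1}$ we study the linear recursion

$$F^k=f+M^Tp^k,\qquad s^k=T_kF^k,\qquad p^{k+1}=p^k-Ms^k+e^k . \tag{4.1}$$

Its data are a cost vector $f$, a starting point $p^0$ and disturbances $e^k$. Its *length* and *work* are

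$$V=\sum_k\|s^k\|_1,\qquad D=\sum_kD_k,\quad\text{where } D_k=(F^k)^Ts^k=\sum_j|F_j^k|\,|s_j^k| .$$

Admissibility implies

$$\|Ms^k\|^2\le\gamma D_k,\qquad \|I-MT_kM^T\|\le1 . \tag{4.2}$$

It is preserved when entries of $T_k$ are decreased or columns are deleted.

Choose $a\ge1$ and $h\ge1$ such that $\|M_j\|\le a$ for all $j$, and

$$\|p\|\le h\|M_S^Tp\|_\infty\quad\text{for all } S\text{ and all } p\in\operatorname{range}M_S . \tag{4.3}$$

Put $\kappa=a(2h+a)+1$ and $\Gamma=\kappa^{\nu+2}$. The same numbers will serve for all column submatrices of $M$.

We call $B\ge1$ a *length constant* for $S$ if every recursion (4.1) with the matrix $M_S$ and with $f=0$ satisfies

$$V\le B\Big(\|p^0\|+\sum_k\|e^k\|\Big).$$

Such a $B$ is also a length constant for every subset of $S$.

Moves made against a small gradient do little work, so the work alone does not bound the length. The first lemma charges such moves to the others.

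**Lemma 1.** *Let all $e^k=0$. Let $k_0<K$, $\theta>0$ and $S_0=\{j:|F_j^{k_0}|<\theta\}$. Assume that the equations $f_{S_0}+M_{S_0}^Tp=0$ are consistent and that $B$ is a length constant for $S_0$. Then there is $k_1\in(k_0,K]$ such that the length $V'$ and the work $D'$ of the steps $k_0\le k<k_1$ satisfy*

$$V'\le B\Gamma D'/\theta+Bh\|F^{k_0}_{S_0}\|_\infty . \tag{4.4}$$

*If $k_1<K$, then the last term can be omitted, and $D'\ge(\theta/\Gamma)^2$.*

**Proof.** One of the $\nu+1$ intervals $[\theta\kappa^{-i-1},\theta\kappa^{-i})$, $i=0,\dots,\nu$, contains none of the numbers $|F_j^{k_0}|$. Denote it by $[t,\kappa t)$, so that $t\ge\kappa\theta/\Gamma$. Let $S=\{j:|F_j^{k_0}|<t\}\subseteq S_0$, and let $\bar p$ be the projection of $p^{k_0}$ onto the solution set of $f_S+M_S^Tp=0$. By (4.3),

$$\|p^{k_0}-\bar p\|\le h\|F_S^{k_0}\|_\infty\le ht .$$

Define $X_k=\sum_{k_0\le i<k}\sum_{j\notin S}|s_j^i|$. Let $k_1$ be the first $k$ with $X_k\ge t$, or $k_1=K$ if there is none. Write $X=X_{k_1}$.

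The vectors $p^k-\bar p$ obey (4.1) with the matrix $M_S$, zero cost, and disturbances $-\sum_{j\notin S}M_js_j^k$. For $k_0\le k<k_1$, (4.2) therefore gives $\|p^k-\bar p\|\le(h+a)t$, and so

$$|F_j^k-F_j^{k_0}|\le a(2h+a)t=(\kappa-1)t .$$

Hence $|F_j^k|\ge t$ for all $j\notin S$ during these steps, and $D'\ge tX$. By the definition of $B$,

$$V'\le X+B\big(h\|F_S^{k_0}\|_\infty+aX\big).$$

Since $1+a+h\le\kappa$ and $\kappa X\le\Gamma D'/\theta$, we obtain (4.4). If $k_1<K$, then $X\ge t\ge\|F_S^{k_0}\|_\infty$. In that case $V'\le B\kappa X$ and $D'\ge t^2$. ∎

We refer to $[k_0,k_1)$ as a *phase*.

The next lemma treats zero costs. Finite length is known for products of relaxed orthogonal projections [9] and for finite families of paracontracting matrices [19]; see also [16]. We give a proof because we need simultaneous moves, arbitrarily small stepsizes and an explicit constant.

**Lemma 2.** *The number $B=\big(4h\Gamma/(2-\gamma)\big)^\nu$ is a length constant for the set of all columns.*

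**Proof.** We show by induction that $B_r=(4h\Gamma/(2-\gamma))^r$ is a length constant for every set $S$ of $r$ columns. The case $r=0$ is trivial.

By linearity, each disturbance starts a new undisturbed recursion, so we may assume that all $e^k=0$. We may also assume that $p^0\in\operatorname{range}M_S$, because the orthogonal component causes no moves. By (4.2),

$$\|p^{k+1}\|^2\le\|p^k\|^2-(2-\gamma)D_k .$$

Cut the steps into phases by Lemma 1, taking $\theta=\|p^{k_0}\|/h$ at the start of each phase. If $p^{k_0}=0$, nothing moves afterwards. Otherwise (4.3) shows that $S_0$ is a proper subset of $S$, so the lemma applies with $B_{r-1}$. In every phase,

$$D'/\theta\le\frac{2h}{2-\gamma}\big(\|p^{k_0}\|-\|p^{k_1}\|\big).$$

The last term of (4.4) occurs at most once, and it is at most $B_{r-1}\|p^0\|$. Summation gives

$$V\le B_{r-1}\Big(\frac{2h\Gamma}{2-\gamma}+1\Big)\|p^0\|\le B_r\|p^0\| . \qquad ∎$$

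We now turn to the motion caused by the costs. Take $p^0=0$ and all $e^k=0$, and fix the matrices $T_k$. Every $s^k$ is then linear in $f$. We write

$$Rf=\sum_ks^k,\qquad V(f)=\sum_k\|s^k\|_1 .$$

Thus $R$ is a matrix, $V$ is a seminorm, and $\|Rf\|_1\le V(f)$. For $f\ne0$, let $\theta(f)$ be the smallest positive number among the $|f_j|$ and the quantities $\min_p\|f_S+M_S^Tp\|_\infty$. Put $B'=4Bh\Gamma^2/(2-\gamma)$.

**Lemma 3.** *For every $f\neq0$,*

$$V(f)\le\frac{B'}{\theta(f)}\,f^TRf\qquad\text{and}\qquad\|R^Tf\|_1\le\frac{B'}{\theta(f)}\,f^TRf .$$

**Proof.** From (4.1),

$$f^Ts^k=D_k-\tfrac12\|Ms^k\|^2+\tfrac12\|p^{k+1}\|^2-\tfrac12\|p^k\|^2 .$$

Summing and using (4.2) and $p^0=0$, we get $f^TRf\ge(1-\gamma/2)D$.

Cut the steps into phases with $\theta=\theta(f)$. The consistency assumption of Lemma 1 holds by the definition of $\theta(f)$. The last term of (4.4) arises only in the last phase. If this phase is also the first, the term vanishes, since $F^0=f$ has no entries of modulus in $(0,\theta)$. Otherwise $D\ge(\theta/\Gamma)^2$, and the term is at most $Bh\theta\le Bh\Gamma^2D/\theta$. In both cases $V(f)\le2Bh\Gamma^2D/\theta$, which proves the first inequality.

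With $H=M^TM$ we have $F^{k+1}=(I-HT_k)F^k$. Consequently

$$R=\sum_{r\ge1}(-1)^{r-1}\sum_{k_1>\dots>k_r}T_{k_1}HT_{k_2}\cdots HT_{k_r}.$$

Reversing the order of $T_0,\dots,T_{K-1}$ therefore replaces $R$ by $R^T$. The first inequality, applied to the reversed sequence, yields the second. ∎

The number $\theta(f)$ can be arbitrarily small relative to $\|f\|$, so Lemma 3 is not uniform in the costs. To repair this we split $f$ into scales, in the manner of Frank and Tardos [8]. The bound on $R^T$ shows that a lower scale cannot cancel the progress made on a higher one.

We say that $\ell$ *conforms* to $f$ if $\ell_jf_j>0$ whenever $\ell_j\ne0$. Let $Q=Q(M,\gamma)$ be the constant of Lemma A in the Appendix.

**Lemma 4.** *For every $f$ there is a vector $\ell$ conforming to $f$, with $1+\|\ell\|_\infty\le(1+2B'Q)^\nu$, such that*

$$V(f)\le\ell^TRf$$

*for every finite sequence of admissible matrices.*

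**Proof.** We use induction on the number of nonzeros of $f$, with this number in place of the exponent $\nu$. For $f=0$ take $\ell=0$.

The assertion is invariant under positive scaling of $f$. By Lemma A we may therefore assume that $f=f'+f''$, where

$$\theta(f')\ge1,\qquad\|f'\|_\infty\le Q,\qquad\|f''\|_\infty\le1/(2B'),$$

and $f''$ has fewer nonzeros than $f$. The second inequality of Lemma 3 gives

$$|f'^TRf''|\le\|R^Tf'\|_1\|f''\|_\infty\le\tfrac12f'^TRf' .$$

The first inequality then gives

$$V(f')\le B'f'^TRf'\le2B'f'^TRf .$$

Let $\ell''$ be the vector associated with $f''$ by induction. We have

$$V(f)\le V(f')+\ell''^TR(f-f')\le\ell''^TRf+(1+\|\ell''\|_\infty)V(f').$$

Hence the required inequality holds with

$$\ell=\ell''+2B'(1+\|\ell''\|_\infty)f',$$

and $1+\|\ell\|_\infty\le(1+2B'Q)(1+\|\ell''\|_\infty)$.

It remains to check the signs. If $f'_j\ne0$, then $|f'_j|\ge1$, so both $f_j$ and $\ell_j$ have the sign of $f'_j$. If $f'_j=0$, then $f_j=f''_j$ and $\ell_j=\ell''_j$. ∎

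We can now bound the path of a team whose target moves.

**Theorem 2.** *There is $C\ge1$, depending only on $M$ and $\gamma$, with the following property. Let $u^k\in U$ follow (3.1) with admissible $T_k$, any $g$ and any targets $d^k$, with a perturbation $\varepsilon^k$ added after step $k$. Let $V_K$ be the length of the first $K$ moves. For any $\hat u$ and $\hat d$ put*

$$Y_K=\|u^0-\hat u\|_1+\|d^0-\hat d\|_1+\sum_{k<K}\big(\|d^{k+1}-d^k\|_1+\|\varepsilon^k\|_1\big).$$

*Then*

$$V_K\le C\big(Y_K+\|u^K-\hat u\|_1\big). \tag{4.5}$$

*If $\hat u$ minimizes $\varphi(\cdot,\hat d)$ on $U$, then*

$$V_K\le CY_K . \tag{4.6}$$

**Proof.** The projection can only shorten the move of a coordinate. After decreasing entries of $T_k$, we may thus assume that the move is $-s^k$, where $s^k=T_k\nabla_u\varphi(u^k,d^k)$. We keep these matrices fixed. Then (4.1) holds with

$$f=\nabla_u\varphi(\hat u,\hat d),\qquad p^k=M(u^k-\hat u)-(d^k-\hat d),\qquad e^k=M\varepsilon^k-(d^{k+1}-d^k).$$

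By linearity, $s^k$ is the sum of a part caused by $f$ and a part $\tilde s^k$ caused by $p^0$ and the $e^i$. Lemma 2 gives $\sum_k\|\tilde s^k\|_1\le aBY_K$. Moreover,

$$Rf=u^0-u^K+\sum_k\varepsilon^k-\sum_k\tilde s^k .$$

With the vector $\ell$ of Lemma 4 we obtain

$$V_K\le\ell^TRf+aBY_K\le2aB(1+\|\ell\|_\infty)Y_K-\ell^T(u^K-\hat u).$$

This proves (4.5) with $C=2aB(1+2B'Q)^\nu$.

If $\hat u$ is a minimizer, then $f\ge0$, and $f_j>0$ only for sign-constrained coordinates with $\hat u_j=0$. The same is true of $\ell$, since it conforms to $f$. Hence $\ell^T(u^K-\hat u)\ge0$, and (4.6) follows. ∎

## 5. Convergence

From now on $C=C(A,\gamma)$ is the larger of the constants of Theorem 2 for the matrices $A$ and $[A^T\ I]$. If $A$ is an integer matrix whose subdeterminants have modulus at most $\Delta$, then (see the Appendix)

$$C\le\Big(\frac{(m+n)\Delta}{2-\gamma}\Big)^{O((m+n)^4)} . \tag{5.1}$$

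We couple the two teams by a small-gain argument [20], in which signals are measured by their total variation. Delays do not increase total variation, so they cost nothing.

**Theorem 3.** *Let $\rho\ge2C$, and let $b$ and $c$ be arbitrary.*

*(i) Every play satisfies $\sum_{k<K}\|w^{k+1}-w^k\|_1\le2C\|w^K-w^0\|_1$ for all $K$.*

*(ii) If (1.1) has a solution, every play satisfies*

$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|_1\le3C\operatorname{dist}(w^0),$$

*and every fair play converges to an optimal pair of (1.1)-(1.2).*

*(iii) If (1.1) has no solution, then $\|w^k\|\to\infty$ for every fair play.*

**Proof.** Consider a perturbed play. Let $V_K$ be the length of its first $K$ iterations, and let $J_K=\sum_{k<K}\|\varepsilon^k\|_1$. Since the stamps do not decrease, the variation of an entry of a copy is at most the variation of the original. By (2.3) and (2.4), the two targets together have variation at most $(V_K+J_K)/\rho$ up to iteration $K$.

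For (i), let $J_K=0$ and apply (4.5) to both teams with $\hat u=u^0$ and $\hat d=d^0$. Addition gives

$$V_K\le C\|w^K-w^0\|_1+\tfrac12V_K .$$

For (ii), let $\hat w\in\Omega^*$ be closest to $w^0$, and let $\hat d$ be the targets computed from $\hat w$. By Theorem 1 and the convexity and smoothness of $\varphi$, each team's part of $\hat w$ minimizes $\varphi(\cdot,\hat d)$. Adding the two inequalities (4.6), we get

$$V_K\le C(1+\rho^{-1})\big(\operatorname{dist}(w^0)+J_K\big)+\tfrac12V_K ,$$

and therefore

$$V_K\le3C\big(\operatorname{dist}(w^0)+J_K\big). \tag{5.2}$$

With $J_K=0$ this is the bound in (ii).

Suppose now that a fair play has finite length. It has a limit $w^\infty$, and the copies converge to the corresponding parts of $w^\infty$. The size of a player's move is nondecreasing in its stepsize. Passing to the limit along the iterations where the player uses $\tau\ge\underline\tau$, we find that its move from $w^\infty$ with stepsize $\underline\tau$ is zero. Hence every player is at its best response, and $w^\infty\in\Omega^*$ by Theorem 1. This finishes (ii).

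If a fair play has a bounded subsequence, it has finite length by (i). Then $\Omega^*\neq\emptyset$ by the preceding paragraph, which proves (iii). ∎

The theorem reveals a common objective that is not visible in the payoffs. For the permitted moves it acts as a generalized ordinal potential in the sense of [17].

**Corollary.** *Let $\rho\ge2C$, and let (1.1) have a solution. There is a function $\Psi$ on $\Omega$, Lipschitz continuous with constant $3C$ in the $\ell_1$-norm, such that*

$$\operatorname{dist}(w)\le\Psi(w)\le3C\operatorname{dist}(w)\qquad\text{and}\qquad\Psi(w')\le\Psi(w)-\|w'-w\|_1$$

*whenever one iteration without delays leads from $w$ to $w'$.*

**Proof.** Let $\Psi(w)$ be the supremum of $V_K-3CJ_K$ over all finite perturbed plays without delays that start at $w$. The upper bound is (5.2). The lower bound follows by considering a fair unperturbed play. Placing the move from $w$ to $w'$ in front of a play from $w'$ proves the decrease. Placing an idle iteration with a perturbation in front of a play proves the Lipschitz property. ∎

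## 6. Rate of Convergence

A fair play can be divided into *rounds* $[k_r,k_{r+1})$, $r=0,1,\dots$, with two properties. In each round, every player uses a stepsize at least $\underline\tau$ at least once. At iteration $k_{r+1}$, all time stamps are at least $k_r$. No bound is placed on the number of iterations in a round.

We first note that the strictly active bounds are identified in finite time.

**Lemma 5.** *Let a fair play converge to $\hat w\in\Omega^*$. For all large $k$, we have $x_j^k=0$ whenever $\hat v_j>0$, and $v_j^k=0$ whenever $\hat x_j>0$.*

**Proof.** We have $F(\hat w)=(\hat v,0,\hat x)/\rho$. Each variable in question tends to zero, while the gradient used by its owner has a positive limit. For large $k$, one step with $\tau\ge\underline\tau$ sets the variable to zero, and later steps leave it there. ∎

The next theorem extends Theorem 5 of [12] to arbitrary orders and degenerate programs, for penalties above the threshold.

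**Theorem 4.** *There is $q<1$, depending only on $A$, $\gamma$ and $\underline\tau$, with the following property. If $\rho\ge2C$ and (1.1) has a solution, then every fair play and its limit $\hat w$ satisfy*

$$\limsup_{r\to\infty}\|w^{k_r}-\hat w\|^{1/r}\le q .$$

**Proof.** Let $L_r$ be the length of the play from iteration $k_r$ on. Fix a large $r$, and put $w=w^{k_r}$ and $\lambda=L_{r-1}-L_{r+1}$. Note that $\|w-\hat w\|_1\le L_r$.

Below, $\beta_1,\beta_2,\dots$ depend only on $A$, $\gamma$ and $\underline\tau$. Since $\rho\ge1$, the map $F$ has a Lipschitz constant that depends only on $A$.

At iteration $k_r$ the copies differ from the originals by at most $\lambda$, and their later variation is at most $L_r+\lambda$. Repeating the proof of (5.2) from this iteration, we obtain

$$L_r\le3C\operatorname{dist}(w)+2\lambda . \tag{6.1}$$

By complementary slackness, $\Omega^*$ consists of the points of $\Omega$ that satisfy $y=0$, $z=0$ and the equations of Lemma 5. The point $w$ satisfies the latter equations. Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by the violation of its constraints, times a constant depending only on their matrix. Only finitely many matrices occur here, all determined by $A$. Together with (2.1), this gives

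$$\operatorname{dist}(w)^2\le\beta_1\big(\|y\|^2+\|z\|^2\big)\le\beta_1\langle F(w),w-\hat w\rangle . \tag{6.2}$$

Let $j$ now run over all players. Put $\eta_j=F_j(w)$ for a free variable, and $\eta_j=\min(w_j,F_j(w))$ for a nonnegative one. At some iteration of round $r$, player $j$ uses $\tau\ge\underline\tau$. Its move has size at most $\lambda$, and it is computed from data within distance $\lambda$ of $w$. Hence $|\eta_j|\le\beta_2\lambda$.

We estimate the terms $F_j(w)(w_j-\hat w_j)$ in three cases.

- If $F_j(\hat w)>0$, the term is zero by Lemma 5.
- If $\eta_j=F_j(w)$, the term is at most $\beta_2\lambda L_r$.
- Otherwise $F_j(\hat w)=0$ and $0\le w_j=\eta_j\le F_j(w)\le\beta_3L_r$. The term is then at most $F_j(w)w_j\le\beta_2\beta_3\lambda L_r$.

Thus (6.2) gives $\operatorname{dist}(w)^2\le\beta_4\lambda L_r$, and (6.1) then gives $L_r\le\beta_5\lambda$. It follows that $L_{r+1}\le\beta_5(L_{r-1}-L_{r+1})$ for all large $r$. The assertion holds with $q^2=\beta_5/(1+\beta_5)$. ∎

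**Remark.** The number of rounds before this rate sets in may depend on $b$, $c$, $\rho$ and the play. Theorem 4 is not a bound on running time.

## 7. The size of the penalty

The bound (5.1) is large, and one might hope to replace it by a polynomial in $m$, $n$ and $\Delta$. This is impossible, even for exact best responses without delays.

**Theorem 5.** *For every sufficiently large integer $L$ there is a solvable program (1.1) with $m=2$, $n=3L+3$ and an integer matrix with entries of modulus at most $3L$, which has the following property. For every $\rho\in[1,2^{L/3}]$ there is an unbounded fair play without delays, in which each iteration is the best response of a single player.*

**Proof.** Let

$$\alpha_1=(1,1),\qquad\alpha_2=(1,2),\qquad\alpha_3=(-2,-3).$$

These vectors sum to zero, and any two of them are independent. The columns are indexed by pairs $(l,i)$, with level $l=0,\dots,L$ and $i=1,2,3$. Put $\alpha_{li}=(-1)^{L-l}\alpha_i$. Let $\omega_l=1$ for $l<L$ and $\omega_L=L$. Column $(l,i)$ is $\omega_l\alpha_{li}$, its cost is $\omega_l3^{-l}$, and $b=0$. The point $x=0$ is optimal.

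Call $\mu_{li}=\rho\,\omega_lx_{li}$ the *mass* of a column. The primal team minimizes

$$\sum_{l,i}3^{-l}\mu_{li}+\tfrac12\|\tilde\pi\|^2,\qquad\text{where }\ \tilde\pi=\pi-\sum_{l,i}\mu_{li}\alpha_{li}. \tag{7.1}$$

The derivative in $\mu_{li}$ is $3^{-l}-\alpha_{li}^T\tilde\pi$. For $\{i,i',i''\}=\{1,2,3\}$ we have $\alpha_{li}=\alpha_{l+1,i'}+\alpha_{l+1,i''}$. Two facts follow.

(a) If the derivatives for $(l+1,i')$ and $(l+1,i'')$ are nonnegative, then the derivative for $(l,i)$ is positive.

(b) If the three derivatives of one level are nonnegative, then at least one is positive, and $\tilde\pi=O(1)$.

Here and below, the constants in $O(\cdot)$ are absolute.

Suppose that only level $L$ carries mass, and let $s\ge1$ be a scale. After optimization in $v$, the objective of the dual team is a positive multiple of

$$\sum_i\Big[\frac{\alpha_i^T\pi-3^{-L}}s+\frac{\mu_{Li}}{\rho^2L^2s}\Big]_+^2+\frac1{L^2}\sum_{l<L}\sum_i\Big[\frac{\alpha_{li}^T\pi-3^{-l}}s\Big]_+^2 . \tag{7.2}$$

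The second part is $O(1/L)$ when $\pi/s$ is bounded.

To *relax* a coalition within one team means to move it to its joint optimum. We first describe a cycle of relaxations. It starts from any state with

$$\pi_2=s\ge s_0,\qquad|\pi_1/s+14/9|<0.01, \tag{7.3}$$

where $s_0=s_0(L)$ is large. The terms $o(1)$ below tend to zero as $L\to\infty$, uniformly over these states and over $\rho\in[1,2^{L/3}]$.

*Step 1.* Relax the whole primal team. By (a) and (b), the mass lies on at most two columns of level $L$, and $\tilde\pi=O(1)$. The masses are therefore $O(s)$.

*Step 2.* Relax $\pi_1$ together with all of $v$. As a function of $t=\pi_1/s$, (7.2) converges locally uniformly to

$$[t+1]_+^2+[t+2]_+^2+[-2t-3]_+^2 .$$

This function has the unique minimizer $t=-8/5$, with a positive value. By convexity, the new value of $\pi_1$ is $(-8/5+o(1))s$. For large $L$, it differs from the old value by at least $0.03s$.

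*Step 3.* Relax the three columns of level $0$. By (b), again $\tilde\pi=O(1)$. These columns have thus absorbed the change in $\pi$, and their total mass is at least $s/200$.

Next, for $l=0,\dots,L-1$ and $i=1,2,3$ in turn, relax the coalition

$$\{(l,i),\ (l+1,i'),\ (l+1,i'')\}.$$

By (a), this sets $\mu_{li}$ to zero. Compare the result with the *exact transfer*, which empties $(l,i)$, adds its mass to each of the other two columns, and leaves $\tilde\pi$ unchanged. In the two receiving masses, (7.1) is strongly convex with an absolute modulus, and its gradient after the exact transfer is $O(1+\|\tilde\pi\|)$. The optimum is therefore within $O(1+\|\tilde\pi\|)$ of the exact transfer. By induction, after all $3L$ relaxations both $\|\tilde\pi\|$ and the deviation from exact transfers are bounded by a number that depends on $L$ alone.

Exact transfers send masses $(\mu_1,\mu_2,\mu_3)$ on one level to $(\mu_2+\mu_3,\,\mu_1+\mu_3,\,\mu_1+\mu_2)$ on the next. After two levels, each mass is at least the initial total. From then on, the smallest mass at least doubles at every level. For large $s_0$, Step 3 thus ends with all mass on level $L$, and with

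$$\mu_{Li}\ge2^Ls/1000\quad(i=1,2,3),\qquad\sum_i\mu_{Li}\alpha_i=\pi-\tilde\pi=O(s). \tag{7.4}$$

*Step 4.* Relax $\pi_2$ together with all of $v$. By (7.4) and $\rho\le2^{L/3}$, the numbers $\mu_{Li}/(\rho^2L^2s)$ tend to infinity. The positive parts in the first sum of (7.2) can therefore be dropped when $\pi/s$ is bounded. Expand the squares, and use $\sum_i\alpha_i=0$ and the second relation in (7.4). Up to an additive constant, (7.2) becomes

$$\sum_i(\alpha_i^T\pi/s)^2+o(1).$$

The new value of $\pi_2$ is consequently

$$-\tfrac9{14}\pi_1+o(1)s=\big(\tfrac{36}{35}+o(1)\big)s .$$

For large $L$ the cycle restores (7.3) and multiplies $\pi_2$ by more than $1.02$.

It remains to replace relaxations by single best responses. All joint optima of a coalition have the same residual $Mu-d$, and hence the same gradient. It follows that each optimum used above is unique. For a primal coalition, (a) and (b) leave at most two independent columns with zero derivative. For a dual coalition, some bracket in (7.2) is positive, and its value determines the moving coordinate of $\pi$.

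Now let the state be changed slightly before a relaxation, and let the coalition play best responses cyclically. Its objective is a convex quadratic bounded below, so a joint optimum exists. By (4.6), applied to the columns of the coalition, the responses have finite length and converge to a joint optimum $u'$. Apply (4.6) once more, with $\hat u=u'$, to cyclic responses that start at $u'$ and use the unchanged target. They converge to the unique optimum described above, so $u'$ is close to that optimum.

Hence finitely many single best responses reproduce the whole cycle to any accuracy, and every player takes part. Repeating the cycle gives a fair play along which $\pi_2$ is unbounded. ∎

This example depends on a carefully chosen order. For a uniformly random order, the penalty need not depend on the dimension or on any condition number. Let $\underline a$ be the smallest norm of a row or column of $A$. For each player $j$, let $\sigma_j$ be the squared norm of its column in (2.3) or (2.4). Define

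$$G(w)=\Lambda_P-\Lambda_D=x^Tv+\tfrac12\rho\|y\|^2+\tfrac12\rho\|z\|^2,\qquad W(w)=\sum_j\sigma_j(w_j-\hat w_j)^2 ,$$

where $\hat w\in\Omega^*$. The function $W$ is the one used in [12].

**Theorem 6.** *Let (1.1) have a solution, and let $\rho\ge2/\underline a$. At each iteration, let one player, drawn uniformly and independently, make its best response without delays. Then $w^k$ converges almost surely to a point of $\Omega^*$, and*

$$\sum_{k=0}^\infty\mathbb E\,[E(w^k)]\le(2n+m)\big(4G(w^0)+\rho W(w^0)\big).$$

**Proof.** Fix $w$. Let $\delta_j$ be the best-response move of player $j$, and let

$$I_j=-\rho\big(F_j\delta_j+\tfrac12\sigma_j\delta_j^2\big)\ge\tfrac12\rho\sigma_j\delta_j^2$$

be its gain. Put $I=\sum_jI_j$.

Optimality of the response gives $(F_j+\sigma_j\delta_j)(w_j+\delta_j-\hat w_j)\le0$. The move therefore changes $W$ by at most $-2F_j(w_j-\hat w_j)+2I_j/\rho$. By (2.1), these changes sum over all players to at most $2(I-E)/\rho$.

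The move changes $G$ by $-I_j$ plus a cross term. The cross term is $-z_j\delta_j$ for the owner of $x_j$, $y_i\delta_i$ for the owner of $\pi_i$, and zero for the owner of $v_j$. By the Cauchy-Schwarz inequality, the cross terms sum to at most

$$\frac{\sqrt{2IE}}{\rho\,\underline a}\le\frac I2+\frac E4 .$$

Hence the expected change of $4G+\rho W$ in one iteration is at most $-E(w)/(2n+m)$. Since $4G+\rho W\ge0$, the stated inequality follows.

We finish with the usual stochastic Fejér argument (cf. [7]). Almost surely $0\le G(w^k)\le E(w^k)\to0$, and the supermartingale $4G+\rho W$ converges. So $W(w^k)$ converges almost surely. This holds simultaneously for a countable dense set of points $\hat w\in\Omega^*$, and hence for all of them. The sequence $w^k$ is bounded, and its accumulation points lie in $\Omega^*$. Taking one of them as $\hat w$ proves convergence. ∎

Some questions remain open. The exponents in (5.1) and in Theorem 5 are far apart. Our proofs also require current information within each team. Some restriction of this kind is to be expected, since unrestricted delays can destroy convergence already for linear equations [4].

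## Appendix

We use the notation of section 4. The integer case of the following lemma is the decomposition step of Frank and Tardos [8].

**Lemma A.** *There is $Q=Q(M,\gamma)$ such that every $f\ne0$ is a positive multiple of a sum $f'+f''$, where*

$$f'\neq0,\qquad\theta(f')\ge1,\qquad\|f'\|_\infty\le Q,\qquad\|f''\|_\infty\le1/(2B'),$$

*and $f''$ has fewer nonzeros than $f$. If $M$ is an integer matrix with subdeterminants of modulus at most $\Delta$, one can take $Q=\nu\Delta\lceil2B'\nu\Delta\rceil^\nu$.*

**Proof.** Normalize $f$ so that $\|f\|_\infty=1$. The function $\theta$ is positively homogeneous.

Fix a set $P$ of indices, an index $i\in P$ and a sign. Consider the vectors supported in $P$ that have $\ell_\infty$-norm one and whose $i$th entry is $\pm1$, with the given sign. They form a compact set. Cover it by the open $\ell_\infty$-balls with centers $\bar f$ in the set and radii $\theta(\bar f)/(2B')$, and select a finite subcover.

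If $f$ has support $P$ and lies in the selected ball around $\bar f$, put

$$f'=\bar f/\theta(\bar f),\qquad f''=(f-\bar f)/\theta(\bar f).$$

Then $f''$ is supported in $P\setminus\{i\}$. Only finitely many centers occur over all choices of $P$, $i$ and the sign, and this gives $Q$.

Now let $M$ be an integer matrix, and let $\bar f\neq0$ be an integer vector. Suppose that $\bar f_S+M_S^Tp=0$ is inconsistent. By Cramer's rule there is an integer vector $\xi\in\ker M_S$ with $\|\xi\|_1\le\nu\Delta$ and $\xi^T\bar f_S\ne0$. Then $|\xi^T(\bar f_S+M_S^Tp)|\ge1$ for all $p$. This shows that $\theta(\bar f)\ge1/(\nu\Delta)$.

Put $Z=\lceil2B'\nu\Delta\rceil$. By Dirichlet's theorem on simultaneous approximation, there are an integer $t\in[1,Z^\nu]$ and an integer vector $\bar f$ with $\|tf-\bar f\|_\infty\le1/Z$. The error is zero at every entry where $f_j\in\{0,1,-1\}$, and $\|\bar f\|_\infty=t$. The vectors $f'=\nu\Delta\bar f$ and $f''=\nu\Delta(tf-\bar f)$ have the required properties. ∎

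It remains to verify (5.1). For integer $A$, both team matrices have at most $m+n$ rows and columns, and their subdeterminants have modulus at most $\Delta$. We may take $a=\sqrt{m+n}\,\Delta$. A vector $p\in\operatorname{range}M_S$ is the shortest solution $p'$ of $M_S^Tp'=M_S^Tp$. Comparing it with a basic solution, by Cramer's rule, shows that (4.3) holds with $h=\nu^{3/2}\Delta$.

With $\Theta=(m+n)\Delta/(2-\gamma)$, the definitions now give in turn

$$\Gamma\le\Theta^{O(\nu)},\qquad B\le B'\le\Theta^{O(\nu^2)},\qquad Q\le\Theta^{O(\nu^3)},\qquad C\le\Theta^{O(\nu^4)} .$$

Since $\nu\le m+n$, this is (5.1).
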